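# The Resolution Limit of Stochastic Set-Membership Estimation for Nonlinear Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic set-membership estimation fixes a set that contains the noise sequence with high probability and returns all parameters whose residuals lie in it. We determine how small this estimate can be made by any noise set fixed before the experiment. We treat systems that are linear in the parameters, globally Lipschitz, of exponentially fading memory, and persistently excited. The excitation is sub-Gaussian, and the noise is i.i.d. with a finite fourth moment and a smooth density. The answer depends on one matrix, the second moment of the conditional mean of the regressor given the noise. With $N$ samples, the optimal estimate has width $N^{-1/2}$ on the range of this matrix and $N^{-1/4}$ on its kernel. No noise set does better, even one tailored to the true system. A single convex noise set, built from the noise variance and a fourth-moment bound, attains both rates for all these systems. We derive consequences for robust $\mathcal H_2$ design and exhibit a chaotic system on which the $N^{-1/4}$ barrier holds without any input.

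## I. Introduction

The performance of a robust controller is limited by the uncertainty set for which it is designed. Set-membership estimation (SME) obtains this set from data by fixing a set of admissible noise sequences and keeping every model that explains the data with one of them [2]. The data-informativity framework turns such sets into controllers [3]. The guarantee rests on a statement about the noise alone, so it holds however the regressors were generated.

For bounded i.i.d. noise, the speed of SME is well understood. With enough probability mass near the noise bound, the estimate shrinks at a rate close to $1/N$ [4]. This rate is optimal for bounded densities [5], and the analysis extends to analytic nonlinear systems [6].

For unbounded noise, Brändle, Chatzikiriakos, Iannelli and Allgöwer [1] recently obtained a convergence rate. They bound the sample covariance of the noise and obtain the radius $O(N^{-1/4})$, while ordinary least squares (OLS) has error $O(N^{-1/2})$. They ask whether a richer noise set would be faster. There are many candidates, such as sets that constrain autocorrelations or spectra [7], [8]. A different line of work brings measured signals into the constraints, through cross-covariance bounds [9], correlation tests [10], or self-normalized martingales [11]. Such methods can reach the OLS rate, but they use the relation between the noise and other signals. To our knowledge, what can be achieved by describing the noise alone has remained open.

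*Contribution:* We solve this problem for globally Lipschitz, persistently excited systems with exponentially fading memory, sub-Gaussian excitation, and i.i.d. noise with a smooth density and a finite fourth moment. Let $\bar\Gamma$ be the limiting second moment of $\mathbb E[z_t\mid\text{noise}]$, where $z_t$ is the regressor. Up to constants, the best possible estimate is the ellipsoid
$$\operatorname{tr}\big((\theta-\theta_*)(N\bar\Gamma+\sqrt N I)(\theta-\theta_*)^\top\big)\le \text{const}.$$

- One explicit convex noise set confines the estimate to such an ellipsoid for every system in the class (Theorem 1).
- Every deterministic noise set retains each point of a smaller ellipsoid of the same shape with high probability. For Gaussian noise, $\bar\Gamma$ also determines the exact asymptotic probability at scale $N^{-1/2}$ (Theorem 2).
- Letting the noise set depend on the input is not a general remedy. We prove the $N^{-1/4}$ barrier for a chaotic system with no input and a known initial state (Theorem 4).

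In both examples of [1], the diameter $N^{-1/4}$ therefore cannot be improved. In their nonlinear example, however, the optimal volume is of order $N^{-5/4}$, compared with the $N^{-3/4}$ observed there. For linear plants, an arbitrarily small nonlinear feedback during the experiment restores the OLS rate in all directions.

Several ideas come from elsewhere. The score of a statistic is the conditional mean of the full score [12], which suggests $\bar\Gamma$. Rates of order $N^{-1/4}$ are familiar from models with singular information [13]. We also use a martingale decomposition for Wasserstein-contractive chains [14], trigonometric test functions [15], and convexification by a quadratic [16]. The main technical step is to bound how much the residuals of a wrong model reveal about the excitation.

*Notation:* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm. The total variation, Kullback–Leibler and 1-Wasserstein distances are $\mathrm{TV}$, $\mathrm{KL}$ and $d_W$. We put $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathrm H$. The past of a sequence is $r_{<t}$, $\mathrm I$ is mutual information, and $\Phi$ is the standard normal distribution function. The notation $Y_N=O_P(a_N)$ means that $Y_N/a_N$ is bounded in probability. Constants $C,c>0$ may depend on the system and on the laws of the noise and excitation, but never on $N$, the candidate parameter, or the noise set.

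## II. Problem Setting

As in [1], the data come from
$$x_{t+1}=\theta_*z_t+w_t,\tag{1}$$
where $z_t=\phi(x_t,u_t)\in\mathbb R^{n_z}$ is a known lifting and $\theta_*\in\mathbb R^{n_x\times n_z}$ is unknown. The input may be produced by a dynamic feedback driven by a random excitation $e_t$. Stacking $x_t$ and the state of this feedback into $s_t$ gives
$$z_t=\varphi(s_t,e_t),\qquad s_{t+1}=F(s_t,e_t)+(w_t,0),\tag{2}$$
with deterministic $s_0$. This form includes colored inputs and lagged regressors.

Let $X_N=[x_1\cdots x_N]$, $Z_N=[z_0\cdots z_{N-1}]$ and $W_N=[w_0\cdots w_{N-1}]$. A *noise set of level* $\delta\in(0,1)$ is any deterministic Borel set $\mathcal W_N$ with $\mathbb P[W_N\in\mathcal W_N]\ge1-\delta$. It yields the estimate
$$\Theta(\mathcal W_N)=\{\theta : X_N-\theta Z_N\in\mathcal W_N\},$$
which contains $\theta_*$ with probability at least $1-\delta$. With $\Delta=\theta_*-\theta$, the residual of $\theta$ is $R=W_N+\Delta Z_N$, with columns $r_t$.

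**Assumption 1.** The $w_t$ are i.i.d. with zero mean, $\mathbb E|w_t|^2=\sigma^2>0$ and $\mathbb E|w_t|^4\le\beta$.

Let $P_k(s;v)$ be the law of $s_k$ when (2) starts at $s$ and the noise is frozen to a deterministic sequence $v=(v_0,\dots,v_{k-1})$.

**Assumption 2.** The $e_t$ are i.i.d. with a sub-Gaussian law $P_e$ and are independent of the noise. The maps $\varphi$ and $F$ are globally Lipschitz. There are $L>0$ and $\lambda\in(0,1)$ such that, for all $k,v,s,s'$,
$$d_W\big(P_k(s;v),P_k(s';v)\big)\le L\lambda^k|s-s'|.$$

Contractive systems satisfy the last condition. So do some systems that forget their state only because of the excitation, including the nonlinear example of [1] (Section IV).

**Assumption 3.** There is $c_0>0$ with $\mathbb P[Z_NZ_N^\top\succeq c_0NI]\to1$.

By Lemma 5 (Appendix) and the martingale law of large numbers, Assumption 3 holds if $\mathbb E[z_tz_t^\top\mid w_{<t-1},e_{<t}]$ is uniformly positive definite. This is the case in all examples below.

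We now define the matrix that governs the problem. Put $\bar\varphi(s)=\mathbb E\varphi(s,e_0)$ and $m_k(s;v)=\int\bar\varphi\,dP_k(s;v)$. A change of $v_j$ merely translates $s_{j+1}$, so Assumption 2 gives
$$m_k\ \text{is } C\lambda^k\text{-Lipschitz in } s\ \text{and } C\lambda^{k-j}\text{-Lipschitz in } v_j.\tag{3}$$
The part of the regressor that can be predicted from the noise is
$$\bar z_t=\mathbb E[z_t\mid w_{<t}]=m_t(s_0;w_{<t}).$$

Extend the noise to negative times. Starting (2) from $s_0$ at time $t-k-1$ instead of $t-k$ changes the conditional law of $s_t$ given the noise by at most $C\lambda^k(1+|w_{t-k-1}|)$ in $d_W$. These laws therefore converge to a random law $\mu_t$. The sequence $\zeta_t=\int\bar\varphi\,d\mu_t$ is a stationary function of $w_{<t}$, and
$$\|\zeta_t\|_4\le C,\qquad\|\bar z_t-\zeta_t\|_4\le C\lambda^t.\tag{4}$$
We define $\bar\Gamma=\mathbb E[\zeta_0\zeta_0^\top]$, $\bar n=\operatorname{rank}\bar\Gamma$, and the norm
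$$\rho_N(\Delta)=\big(N|\Delta\bar\Gamma^{1/2}|^2+\sqrt N|\Delta|^2\big)^{1/2}.$$

## III. Set-Membership Estimation

We first construct a noise set and bound its estimate in the norm $\rho_N$. We then show that no other noise set improves on this bound.

### A. A universal convex noise set

We use a countable list of statistics $T_1,T_2,\dots$. It starts with the means $\sigma^{-1}\sum_t w_t^{(i)}$, $i=1,\dots,n_x$, where $w_t^{(i)}$ is the $i$-th coordinate. Each remaining statistic is specified by a coordinate $i$, a length $\ell\ge1$, a rational vector $\omega\in\mathbb Q^{\ell n_x}$, and a choice of $g(y)=\cos\langle\omega,y\rangle$ or $g(y)=\sin\langle\omega,y\rangle$:
$$T_k(W)=\sum_{t=\ell}^{N-2}f_k(w_{t-\ell},\dots,w_{t+1}),$$
$$f_k(w_{-\ell},\dots,w_1)=a_k\,g(w_{-\ell},\dots,w_{-1})\big(\tanh w_0^{(i)}-\tanh w_1^{(i)}\big).$$
We take $a_k^{-1}=2(\ell+2)(1+|\omega|)^2$. Then $f_k$, its gradient, and the operator norm of its Hessian are bounded by $1/(\ell+2)$.

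**Proposition 1.** *Let $\kappa=2\sqrt{(\beta+2)/\delta}$ and*
$$\mathcal W_N^\star=\big\{W:\ |W|^2+|T_k(W)|\le\sigma^2N+\kappa k\sqrt N\ \text{ for all }k\le N\big\}.$$
*This set is convex, and it has level $\delta$ for every noise law satisfying Assumption 1.*

*Proof.* Each $w_t$ enters at most $\ell+2$ summands, so the Hessian of $T_k$ has norm at most one. Hence
$$\nabla^2\big(|W|^2\pm T_k(W)\big)\succeq I,\tag{5}$$
which proves convexity. The summands have mean zero because $w_t$ and $w_{t+1}$ have the same law and are independent of the past. Each is correlated with at most $2\ell+3$ summands, so $\mathbb ET_k^2\le N$. This bound also holds for the means. By Chebyshev's inequality, the bounds $|W_N|^2-\sigma^2N\le\kappa\sqrt N/2$ and $|T_k(W_N)|\le\kappa k\sqrt N/2$ all hold outside an event of probability at most $4(\beta+\sum_k k^{-2})/\kappa^2\le\delta$. ∎

The estimate $\Theta(\mathcal W_N^\star)$ is thus convex. Its construction uses no information on the dynamics or the excitation.

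### B. Convergence speed

**Theorem 1.** *Under Assumptions 1–3,*
$$\sup\{\rho_N(\theta-\theta_*):\theta\in\Theta(\mathcal W_N^\star)\}=O_P(1),$$
*where the supremum over the empty set is zero.*

*Proof.* We omit the index $N$ on the data matrices.

*Step 1: linearization.* Fix $k$. We have $|W|^2=\sigma^2N+O_P(\sqrt N)$ and $T_k(W)=O_P(\sqrt N)$. Also $WZ^\top=O_P(\sqrt N)$, since this is a martingale whose increments have bounded second moments. Apply (5) between $W$ and $W+\Delta Z$ for both signs. Uniformly over $\theta\in\Theta(\mathcal W_N^\star)$, this gives
$$|\langle\nabla T_k(W)Z^\top,\Delta\rangle|+\tfrac12|\Delta Z|^2\le O_P(\sqrt N)(1+|\Delta|).\tag{6}$$
Dropping the first term and using Assumption 3 yields $|\Delta|=O_P(N^{-1/4})$.

*Step 2: averaging.* We claim that
$$\nabla T_k(W)Z^\top=NB_k+O_P(\sqrt N),\qquad B_k=\sum_{j=-\ell}^{1}\mathbb E\big[\nabla_{w_j}f_k\,\zeta_j^\top\big].\tag{7}$$
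For the means, take $f_k=\sigma^{-1}w_0^{(i)}$.

The columns $q_t$ of $\nabla T_k(W)$ are bounded, and each depends on a bounded number of neighboring noise vectors. Lemma 5 with $\Delta=0$ gives
$$\sum_tq_t(z_t-\bar z_t)^\top=\sum_j\sum_{t\ge j}q_td_{t,j}^\top.$$
Given $W$, the inner sums are martingale differences in $j$ with bounded second moments. This part is therefore $O_P(\sqrt N)$.

By (3) and (4), resampling one $w_j$ changes $\sum_tq_t\bar z_t^\top$ by $O(1)$ in $L^2$. The Efron–Stein inequality bounds the variance of this sum by $O(N)$. Its mean is $NB_k+O(1)$ by (4) and stationarity. This proves (7). Together with (6), we obtain
$$|\langle B_k,\Delta\rangle|=O_P(N^{-1/2})\quad\text{for each fixed }k.\tag{8}$$

*Step 3: completeness.* Suppose $\langle B_k,\Delta\rangle=0$ for all $k$, and put $y_t=\Delta\zeta_t$. The means give $\mathbb Ey_0=0$. For the other statistics, the terms $j<0$ in (7) vanish, because they contain the independent centered factor $\tanh w_0^{(i)}-\tanh w_1^{(i)}$. Since $w_j$ is independent of $w_{<j}$, the two remaining terms give
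$$0=a_k\,\mathbb E[\tanh' w_0^{(i)}]\;\mathbb E\big[g(w_{-\ell},\dots,w_{-1})(y_0^{(i)}-y_1^{(i)})\big].$$
The first two factors are positive. By continuity in $\omega$ and uniqueness of the Fourier transform, $\mathbb E[y_1-y_0\mid w_{-\ell},\dots,w_{-1}]=0$ for all $\ell$. Hence $\mathbb E[y_1\mid w_{<0}]=y_0$.

As $\|y_1\|_2=\|y_0\|_2$, it follows that $y_1=y_0$ almost surely. By stationarity, $y_0=y_{-t}$ for all $t$, so $y_0$ is constant by Kolmogorov's zero–one law. Its mean is zero, and thus $\Delta\bar\Gamma^{1/2}=0$.

Finitely many matrices $B_1,\dots,B_K$ span all the $B_k$. Consequently,
$$|\Delta\bar\Gamma^{1/2}|\le C\max_{k\le K}|\langle B_k,\Delta\rangle|\quad\text{for all }\Delta.$$
Now (8) and Step 1 complete the proof. ∎

**Remark 1.** The proof works whenever the number of constraints tends to infinity, however slowly. By John's theorem, the smallest ellipsoid enclosing the estimate obeys the same bound up to a dimensional factor. A single quadratic description therefore loses nothing in rate.

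### C. A limit for all noise sets

A matching lower bound requires some smoothness, since uniform noise permits much faster rates [4].

**Assumption 4.** The noise has a density $p$ such that $\sqrt p$ lies in the Sobolev space $W^{2,2}(\mathbb R^{n_x})$.

This covers Gaussian, logistic and Student densities. It also covers every noise with an independent, nondegenerate, additive Gaussian component.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold.*

*a) For every $N$, every noise set of level $\delta$, and every $\theta$,*
$$\mathbb P[\theta\in\Theta(\mathcal W_N)]\ge1-\delta-C\rho_N(\theta-\theta_*).$$

*b) If $w_t\sim\mathcal N(0,I)$, then for every matrix $D$,*
$$\lim_{N\to\infty}\inf_{\mathcal W_N}\mathbb P\big[\theta_*+D/\sqrt N\in\Theta(\mathcal W_N)\big]=\Phi\big(\Phi^{-1}(1-\delta)-|D\bar\Gamma^{1/2}|\big),$$
*where the infimum runs over all noise sets of level $\delta$.*

*Proof.* Let $h=|\Delta|\in(0,1]$, and abbreviate $m_t(r)=m_t(s_0;r_{<t})$. Let $P$ be the law of $W_N$ and $Q$ the law of the residual $R$. Let $\bar Q$ be the law of the first $N$ terms of the autoregression
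$$\bar r_t=w_t+\Delta m_t(\bar r),$$
which does not involve the excitation. The core of the proof is the bound
$$\mathrm{TV}(Q,\bar Q)\le C\sqrt N\,h^2.\tag{9}$$

*Step 1: smoothing.* Let $\tilde p$ be the convolution of $p$ with the density proportional to $e^{-|y|/h}$. Lemma 7 gives $\mathrm H^2(p,\tilde p)\le Ch^4$, so the $N$-fold products differ by at most $C\sqrt Nh^2$ in total variation. Both $Q$ and $\bar Q$ are images of the noise and excitation under fixed maps. It therefore suffices to prove (9) with noise density $\tilde p$, which we use in Steps 2–4.

The fourth moment of $\tilde p$ is bounded uniformly in $h$. The bounds of Lemma 7 persist for $\tilde p$, because convolution does not increase $\mathrm H$.

*Step 2: the residuals reveal little about the excitation.* By construction, $\tilde p(y-a)\le e^{|a|/h}\tilde p(y)$. The elementary inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ and Lemma 7 give
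$$\mathrm{KL}\big(\tilde p(\cdot-a)\,\|\,\tilde p\big)\le C|a|^2(2+|a|/h).$$
Let $e=(e_0,\dots,e_{N-1})$. Given $(e,r_{<t})$, the regressor $z_t$ is determined and $r_t$ has density $\tilde p(\cdot-\Delta z_t)$. Comparing the joint law of $(e,R)$ with $P_e^{\otimes N}\otimes\tilde p^{\otimes N}$ yields
$$\mathrm I(e;R)\le Ch^2\sum_t\mathbb E\big[|z_t|^2(2+|z_t|)\big]\le CNh^2.$$
Let $\iota_j$ be the KL divergence of the conditional law of $e_j$ given $(R,e_{<j})$ from $P_e$. Since the $e_j$ are independent,
$$\sum_j\mathbb E\iota_j=\mathrm I(e;R)\le CNh^2.\tag{10}$$

*Step 3: predicting the regressor.* Consider the decomposition in Lemma 5. The function $G_{t,j}$ is determined by $(R,e_{<j})$ and is $C\lambda^{t-j}$-Lipschitz. Under $P_e$ it is therefore sub-Gaussian with variance proxy $C\lambda^{2(t-j)}$. The Donsker–Varadhan inequality gives
$$\big|\mathbb E[d_{t,j}\mid R,e_{<j}]\big|\le C\lambda^{t-j}\sqrt{\iota_j}.$$
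By the conditional Jensen inequality,
$$\big\|\mathbb E[z_t\mid r_{<t}]-m_t(r)\big\|_2\le C\sum_{j\le t}\lambda^{t-j}\big(\sqrt{\mathbb E\iota_j}+h\big).$$
Young's convolution inequality and (10) now give
$$\sum_t\mathbb E\big|\mathbb E[z_t\mid r_{<t}]-m_t(r)\big|^2\le CNh^2.\tag{11}$$

*Step 4: comparing conditional laws.* Given the past $r_{<t}$, the next term is distributed as $w_t+\Delta z_t$ under $Q$ and as $w_t+\Delta m_t(r)$ under $\bar Q$. Moreover, $w_t$ is independent of $(z_t,r_{<t})$. Apply Lemma 7 conditionally with $a=\Delta(z_t-m_t(r))$, and sum using Lemma 6:
$$\mathrm H^2(Q,\bar Q)\le C\sum_t\Big(h^2\,\mathbb E\big|\mathbb E[z_t\mid r_{<t}]-m_t(r)\big|^2+h^4\,\mathbb E|z_t-m_t(r)|^4\Big).$$
By (11) and Lemma 5, this is at most $CNh^4$, which proves (9).

*Step 5: conclusion.* We return to the density $p$. Lemma 6 under $P$, the first bound of Lemma 7, and (4) give
$$\mathrm H^2(P,\bar Q)\le C\sum_t\mathbb E|\Delta\bar z_t|^2\le C\big(N|\Delta\bar\Gamma^{1/2}|^2+h^2\big).$$
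If $\rho_N(\Delta)\le1$, then $h\le1$, and (9) shows that
$$\mathrm{TV}(P,Q)\le C\rho_N(\Delta).\tag{12}$$
For $\rho_N(\Delta)>1$, this bound is trivial. Since $\mathbb P[\theta\in\Theta(\mathcal W_N)]=Q(\mathcal W_N)$, part a) follows.

In b), we have $\Delta=-D/\sqrt N$, so (9) lets us replace $Q$ by $\bar Q$. Under $P$,
$$\log\frac{d\bar Q}{dP}=\sum_t\Big(w_t^\top\Delta\bar z_t-\tfrac12|\Delta\bar z_t|^2\Big).$$
By (4), the ergodic theorem and the martingale central limit theorem, this converges in law to $\mathcal N(-\tau^2/2,\tau^2)$ with $\tau=|D\bar\Gamma^{1/2}|$. The Neyman–Pearson lemma and Le Cam's third lemma [17] give the stated limit. ∎

For Gaussian noise, $\bar\Gamma$ is thus the Fisher information available to SME. The full data carry the second moment of $z_t$ instead. The loss is the average conditional covariance of the regressor given the noise.

**Corollary 3.** *Let Assumptions 1–4 hold. Put $d_N=N^{-1/2}$ if $\bar n=n_z$, and $d_N=N^{-1/4}$ otherwise. For every $\eta>0$ there is $c>0$ such that every noise set of level $\delta$ satisfies, with probability at least $1-\delta-\eta$,*
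$$\operatorname{diam}\Theta(\mathcal W_N)\ge c\,d_N,\qquad\operatorname{vol}\Theta(\mathcal W_N)\ge c\,N^{-n_x(n_z+\bar n)/4}.$$
*For $\mathcal W_N^\star$, the diameter and volume are $O_P$ of these same orders.*

*Proof.* The ellipsoid $\{\theta:\rho_N(\theta-\theta_*)\le\epsilon\}$ has diameter and volume of the stated orders, so Theorem 1 gives the upper bounds. Let $Y\le1$ be the fraction of its volume covered by $\Theta(\mathcal W_N)$. Theorem 2 and Fubini's theorem give $\mathbb EY\ge1-\delta-C\epsilon$. Hence $\mathbb P[Y\ge\epsilon]\ge1-\delta-(C+1)\epsilon$. A subset filling a fraction $\epsilon$ of an ellipsoid has diameter at least $c\epsilon$ times the longest axis. Choosing $\epsilon$ small completes the proof. ∎

**Remark 2.** By (12), there is a coupling with an exactly i.i.d. sequence $W'$ of the correct law such that $X_N=\theta Z_N+W'$ with probability at least $1-C\rho_N(\Delta)$. Theorem 2 a) therefore applies to every confidence set whose coverage holds under arbitrary dependence between regressors and noise. In particular, it applies when the noise set depends on the candidate $\theta$.

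### D. A chaotic system without input

One might attribute the barrier only to the excitation being hidden from the noise set. The next result shows that it can arise when there is no excitation to hide. Let $\operatorname{wrap}(x)\in[-\pi,\pi)$ denote $x$ modulo $2\pi$.

**Theorem 4.** *Consider (1) with $z_t=[\operatorname{wrap}(x_t),\ \cos x_t]^\top$, $\theta_*=[3,\ 0]$, $x_0=0$ and i.i.d. $w_t\sim\mathcal N(0,1)$. The OLS error is $O_P(N^{-1/2})$. Yet for every $\eta>0$ there is $c>0$ such that the following holds for all large $N$ and every noise set of level $\delta$. With probability at least $1-\delta-\eta$, the estimate contains a parameter at distance at least $cN^{-1/4}$ from $\theta_*$.*

Here the noise set may depend on $\theta_*$ and $x_0$, but it is the same for all candidates.

*Proof.* The features are bounded and linearly independent, and the conditional density of $\operatorname{wrap}(x_t)$ is bounded below. Hence Assumption 3 holds, which gives the OLS rate.

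Let $h\le1/4$, and draw $U$ uniformly from $[h,h+h^2]$, independently of the noise. We study the residual $R$ of the random candidate $[3,\ U]$. Put $y_0=0$ and $y_{t+1}=3y_t+w_t$, so that $y_t\equiv x_t$ modulo $2\pi$. Then $r_t=w_t-U\cos y_t$, that is,
$$y_{t+1}=3y_t+U\cos y_t+r_t.$$
Define $c_t=\sum_{j<t}3^{t-j-1}r_j$ and
$$\xi=3^{-N}(y_N-c_N)=U\sum_{j<N}3^{-j-1}\cos y_j.$$
Summing geometric series gives $|\xi|\le h$ and $|y_t-c_t-3^t\xi|\le h$ for $t\le N$.

For fixed $R$, the recursion makes $\xi$ a smooth function of $U$. Write $\gamma_t=3-U\sin y_t\ge5/2$. Since $\partial_Uy_1=1$,
$$\partial_U\xi=3^{-N}\prod_{t=1}^{N-1}\gamma_t\cdot\Big(1+\sum_{j=1}^{N-1}\frac{\cos y_j}{\gamma_1\cdots\gamma_j}\Big)\ge\frac19\prod_{t=1}^{N-1}\frac{\gamma_t}{3}.$$
Thus $U\mapsto\xi$ is strictly increasing. Each $y_t$ is symmetric and independent of $U$. The bound $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$ therefore gives $\mathbb E\log\partial_U\xi\ge-C(1+Nh^2)$. Comparison with the standard Gaussian law gives $\mathrm I(U;R)\le\frac12N\,\mathbb EU^2\le CNh^2$.

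Let $\iota$ be the KL divergence of the conditional law of $\xi$ given $R$ from the uniform law on $[-\pi,\pi]$. The change-of-variables formula for differential entropy yields
$$\mathbb E\iota=\log\frac{2\pi}{h^2}+\mathrm I(U;R)-\mathbb E\log\partial_U\xi\le C\big(Nh^2+\log(1/h)\big).$$

Put $\alpha_t=\mathbb E[\cos(3^t\xi+c_t)\mid R]$. We use the classical Riesz product argument. We have $e^{\alpha\cos y}\le\cosh\alpha+\sinh\alpha\cos y$, and no nonempty signed sum of distinct powers of three vanishes. Hence
$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(\sum_t\alpha_t\cos(3^ty+c_t)\Big)dy\le\prod_t\cosh\alpha_t\le e^{|\alpha|^2/2}.$$
The Donsker–Varadhan inequality gives $|\alpha|^2\le2\iota$. Also, $|\mathbb E[U\cos y_t\mid R]|\le h|\alpha_t|+2h^2$.

Let $Q$ be the law of $R$, averaged over $U$, and let $P$ be the law of $W_N$. Jensen's inequality and Lemmas 6 and 7 give
$$\mathrm H^2(Q,P)\le C\sum_t\Big(\mathbb E\big|\mathbb E[U\cos y_t\mid r_{<t}]\big|^2+h^4\Big)\le C\big(Nh^4+h^2\log(1/h)\big).$$
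For $h=cN^{-1/4}$, the candidate $[3,\ U]$ is therefore retained with probability at least $1-\delta-Cc^2-o(1)$. ∎

The chaotic dynamics amplify the fine digits of the candidate parameter, which then play the role of a hidden excitation.

## IV. Analytical Evaluation

We now apply the results to the two settings that were studied numerically in [1]. In both, $s_t=x_t$. Because the noise enters additively, $\mu_t$ is the translate by $w_{t-1}$ of a law $\nu_t$ that depends only on $w_{<t-1}$.

*Controller synthesis:* Let $z_t=(x_t,u_t)$ and $\theta_*=[A\ B]$. Let $\mathcal J(\theta,K)$ be the squared $\mathcal H_2$ norm from $w$ to $(x,u)$ under $u=Kx$, taken to be infinite for unstable loops. Let $K_*$ and $\mathcal J_*$ be the optimal gain and cost for $\theta_*$. The best cost that robust synthesis can certify is
$$\mathcal J_N=\inf_K\sup_{\theta\in\Theta(\mathcal W_N)}\mathcal J(\theta,K).$$

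**Proposition 2.** *Let $A$ be invertible and $A+BK_0$ Schur stable. Let the noise satisfy Assumptions 1 and 4 and have full support. Let $e_t$ be i.i.d., centered, sub-Gaussian and independent of the noise, with positive definite covariance.*

*a) Suppose $u_t=K_0x_t+e_t$ with $K_0\ne K_*$. For every $\eta>0$ there is $c>0$ such that, for large $N$, every noise set of level $\delta$ gives $\mathcal J_N\ge\mathcal J_*+cN^{-1/4}$ with probability at least $1-\delta-\eta$.*

*b) Suppose $u_t=K_*x_t+e_t$. Then $\mathcal W_N^\star$ gives $\mathcal J_N\le\mathcal J_*+O_P(N^{-1/2})$.*

*c) Suppose $u_t=K_0x_t+\epsilon\chi(x_t)+e_t$, where $\chi$ has linearly independent, compactly supported Lipschitz components and $\epsilon\neq0$ is small enough. Then $\mathcal W_N^\star$ gives diameter $O_P(N^{-1/2})$ and $\mathcal J_N\le\mathcal J_*+O_P(N^{-1/2})$.*

*Proof.* In each case the closed loop contracts in a Lyapunov norm, so Assumption 2 holds. Under $u_t=K_0x_t+e_t$, we have $\zeta_0=(\bar x,K_0\bar x)$ with $\mathbb E\bar x\bar x^\top\succeq\operatorname{Cov}(w_0)\succ0$. Thus $|\Delta\bar\Gamma^{1/2}|$ is comparable to $|\Delta_A+\Delta_BK_0|$, where $\Delta=[\Delta_A\ \Delta_B]$. Part b) follows from Theorem 1, since $\mathcal J(\theta,K_*)$ depends only on the closed-loop matrix and is smooth near $\theta_*$.

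For a), let $S$ be the Riccati solution, $A_*=A+BK_*$, and $\Sigma=I+A_*\Sigma A_*^\top$. The matrix $A_*=(I+BB^\top S)^{-1}A$ is invertible, so
$$M=SA_*\Sigma(K_*-K_0)^\top\ne0.$$
Take $\theta=\theta_*+\tau[-MK_0\ \ M]$ with $\tau=cN^{-1/4}$. Then $\rho_N(\theta-\theta_*)\le Cc$, so Theorem 2 applies. The optimal cost is smooth in $\theta$, and its derivative in the direction $[\Delta_A\ \Delta_B]$ is $2\operatorname{tr}(\Sigma A_*^\top S(\Delta_A+\Delta_BK_*))$. Whenever $\theta$ is retained,
$$\mathcal J_N\ge\min_K\mathcal J(\theta,K)=\mathcal J_*+2\tau|M|^2+O(\tau^2).$$

For c), suppose $(v_x,v_u)^\top\zeta_0=0$ almost surely. Put $a=v_x+K_0^\top v_u$ and $b=\epsilon v_u^\top\chi$. By full support and continuity, almost every $\nu_0$ satisfies
$$\int\big(a^\top(y+w)+b(y+w)\big)\,\nu_0(dy)=0\quad\text{for all }w.$$
Since $b$ is bounded, $a=0$. The Fourier transform of $b$ then vanishes near the origin, where that of $\nu_0$ does not. It is entire, so $b=0$, and hence $v_u=0$ and $v_x=0$. Thus $\bar\Gamma\succ0$, and Theorem 1 gives both claims. ∎

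Part a) covers the open-loop oscillator experiment of [1]. Its $N^{-1/4}$ certification gap cannot be closed by redesigning the noise set, but part c) closes it by changing the experiment. Part b) is a set-membership counterpart of the classical advantage of closed-loop identification for control [18].

*Nonlinear system:* The second example of [1] is
$$x_{t+1}=f(x_t)+0.5u_t+w_t,\qquad f(x)=0.9x-1.5\sin x,$$
with $z_t=(x_t,\sin x_t,u_t)$ and independent, centered Gaussian input and noise.

**Proposition 3.** *This system satisfies Assumptions 1–4 with $\bar n=2$. The optimal diameter is therefore of order $N^{-1/4}$, and the optimal volume is of order $N^{-5/4}$.*

*Proof.* Assumptions 1, 3 and 4 are immediate. The map $f$ is not contractive, so we verify Assumption 2 by a standard coupling (cf. [19]).

For two states at distance $d$, we have $|f(x)-f(x')|\le\min\{2.4d,\ 0.9d+3\}$. Couple the next states maximally. The unmatched parts of the two Gaussian laws lie on opposite sides of the midpoint of their means, so the expected new distance is exactly $|f(x)-f(x')|$. If $d\le60$, the states merge with probability at least some $q>0$, regardless of the common noise value.

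Put $V=\mathbf 1_{d>0}(d+6/q)$. Its expectation after one step is at most $V-3$ when $0<d\le60$, and at most $0.95d+6/q$ when $d>60$. Hence it contracts by a fixed factor. After the first step it is also at most $Cd$. Since $d\le V$, Assumption 2 follows.

The third coordinate of $\zeta_0$ is zero, so $\bar n\le2$. Let $\hat\nu_t(\omega)=\int e^{i\omega y}\nu_t(dy)$. As functions of $w_{-1}$, the first coordinate of $\zeta_0$ is affine with slope one, and the second is $\operatorname{Im}(e^{iw_{-1}}\hat\nu_0(1))$. Thus $\bar n=2$ unless $\hat\nu_0(1)=0$ almost surely.

The Jacobi–Anger expansion, with Bessel functions $J_k$, gives
$$\hat\nu_{t+1}(\omega)=\mathbb E[e^{0.5i\omega u_0}]\sum_{k\in\mathbb Z}J_k(-1.5\omega)\,e^{i(0.9\omega+k)w_{t-1}}\,\hat\nu_t(0.9\omega+k).$$
If the left side vanishes almost surely, so does every coefficient of this series in $w_{t-1}$. For $0<\omega\le1$, we have $J_0(1.5\omega)\neq0$, and hence $\hat\nu_t(0.9\omega)=0$ almost surely. By stationarity and induction, $\hat\nu_0(0.9^j)=0$ for all $j$. This contradicts the continuity of $\hat\nu_0$ at zero. ∎

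## V. Conclusion

For Lipschitz systems with fading memory and smooth noise, we have determined the best resolution that an a priori noise set can provide. Directions in which the regressor can be predicted from the noise are resolved at the OLS rate. The remaining directions are resolved at the rate $N^{-1/4}$, and one convex noise set attains both rates.

The constants in Theorem 1 depend on the system and are not optimized, and the lower bounds do not cover nonsmooth densities such as the Laplace density. Theorem 4 concerns one chaotic system. It remains open whether a matrix like $\bar\Gamma$ governs chaotic systems in general.

## Appendix

**Lemma 5.** *Let Assumptions 1 and 2 hold, let $|\Delta|\le1$, and put $r_t=w_t+\Delta z_t$. Then*
$$z_t-m_t(s_0;r_{<t})=\sum_{j=0}^td_{t,j}+\sum_{j=0}^{t-1}b_{t,j}.$$
*Here $|b_{t,j}|\le C\lambda^{t-j}|\Delta z_j|$ and $d_{t,j}=G_{t,j}(e_j)-\int G_{t,j}\,dP_e$, where $G_{t,j}$ is a $C\lambda^{t-j}$-Lipschitz function determined by $(r_{<t},e_{<j})$. The fourth moments of $z_t$ and of the left side are bounded uniformly in $t$. The constants depend on the noise law only through $\beta$.*

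*Proof.* Put $V_j(s)=m_{t-j}(s;r_j,\dots,r_{t-1})$. Define $G_{t,t}(e)=\varphi(s_t,e)$ and, for $j<t$,
$$G_{t,j}(e)=V_{j+1}\big(F(s_j,e)+(r_j,0)\big),\qquad b_{t,j}=V_{j+1}(s_{j+1})-G_{t,j}(e_j).$$
The state $s_j$ is determined by $(r_{<j},e_{<j})$. The Markov property gives $\int G_{t,j}\,dP_e=V_j(s_j)$, so the sum telescopes. The Lipschitz bound and the bound on $b_{t,j}$ follow from (3), because $r_j-w_j=\Delta z_j$.

Finally, $|d_{t,j}|\le C\lambda^{t-j}(|e_j|+\mathbb E|e_j|)$. The case $\Delta=0$ and (4) then bound $\|z_t\|_4$, and the remaining moment bound follows. ∎

**Lemma 6** ([20], [21]). *Let $P$ and $Q$ be laws of a finite sequence $(r_t)$, with conditional laws $P_t$ and $Q_t$ given $r_{<t}$. Then, for a universal constant $C$,*
$$\mathrm H^2(P,Q)\le C\,\mathbb E_P\sum_t\mathrm H^2(P_t,Q_t).$$

**Lemma 7.** *Let $w$ have a density $p$ satisfying Assumption 4. For deterministic $a$, we have $\mathrm H^2(p(\cdot-a),p)\le C|a|^2$. For random $a$ independent of $w$,*
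$$\mathrm H^2\big(\operatorname{law}(w+a),p\big)\le C\big(|\mathbb Ea|^2+\mathbb E|a|^4\big).$$

*Proof.* Put $f=\sqrt p$ and $g=p^{1/4}$, and let a subscript denote translation. The first claim follows from $\|f_a-f\|_2\le|a|\,\|\nabla f\|_2$.

By [22], the square root of a nonnegative $W^{2,2}$ function lies in $W^{1,4}$. Hence $\nabla g\in L^4$. The density of $w+a$ is $q=\mathbb Eg_a^4$. Pointwise, put $m=\mathbb Eg_a$ and $y=(\mathbb E|g_a-m|^4)^{1/4}$. Then
$$q\le m^4+6m^2y^2+4my^3+y^4\le(m^2+4y^2)^2.$$
Jensen's inequality gives $m^2\le\mathbb Ef_a\le\sqrt q$, so $0\le\sqrt q-\mathbb Ef_a\le4y^2$. Since $y^4\le16\,\mathbb E|g_a-g|^4$, integration gives
$$\|\sqrt q-\mathbb Ef_a\|_2^2\le256\,\|\nabla g\|_4^4\,\mathbb E|a|^4.$$
Taylor's formula gives $\|\mathbb Ef_a-f\|_2\le|\mathbb Ea|\,\|\nabla f\|_2+\frac12\mathbb E|a|^2\,\|\nabla^2f\|_2$. The triangle inequality completes the proof. ∎
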